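\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\REG}{\mathrm{REG}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Thompson Sampling Regret Bounds for Contextual Bandits\\ with sub-Gaussian Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Gouverneur, Rodríguez-Gálvez, Oechtering, and Skoglund that Thompson Sampling, on a contextual bandit with $\sigma^2$-sub-Gaussian rewards, has Bayesian regret at most $\sqrt{2\sigma^2 d\,T\,\mi(\Theta;H)}$. Here $d$ is the number of actions or the dimension of a linear model, $T$ is the horizon, and $\mi(\Theta;H)$ is the mutual information between the parameter and the history. First, we prove this bound, with the same constant, by writing the regret exactly as the mean of a weighted sum of prediction errors and changing measure once. The argument covers both cases together and needs no information ratio, chain rule, data processing, or Cauchy--Schwarz inequality. Then, we obtain the bounds on the lifted information ratio as the case $T=1$. Finally, we recover the entropy and covering-number forms of the result.
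\end{abstract}

\section{Introduction}

In a contextual bandit, an agent repeatedly sees a context, picks an action, and receives a reward whose law depends on an unknown parameter $\Theta$. The \emph{Thompson Sampling (TS) algorithm}~\cite{thompson} draws a parameter from the posterior and acts as if the draw were correct. Its \emph{regret} is the expected reward it loses against an agent that knows $\Theta$.

Russo and Van Roy~\cite{rvr} analyzed TS through the \emph{information ratio}, which compares the squared regret of a round with the information gained in it. Neu et al.~\cite{neu} adapted this method to contexts, mainly for binary rewards, by means of a \emph{lifted} information ratio. Gouverneur et al.~\cite{gros} treated sub-Gaussian rewards. Their main result, which they state as Theorem~1 together with Lemmata~1 and~2, is
\begin{equation}\label{eq:main}
 \REG\le\sqrt{2\sigma^2 d\,T\,\mi(\Theta;H)},
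\end{equation}
where $d$ is the number of actions or, for linear expected rewards, the dimension.

These proofs, as well as recent ones such as~\cite{deng}, bound a ratio in every round and then add up the rounds. The shortest earlier route to~\eqref{eq:main} that we know of replaces the matrix argument of~\cite{rvr,gros} with Zhang's decoupling inequality~\cite[Lemmata 1 and 2]{zhang} (see also~\cite{fr}). It has four steps. Decoupling bounds the regret of a round by a posterior variance. The Donsker--Varadhan inequality bounds this variance by a conditional mutual information. The Cauchy--Schwarz inequality combines the rounds, and the chain rule adds up the information.

In this paper, we avoid these intermediate quantities. To see the idea, fix a candidate parameter $\theta$. Add up the errors of the agent's reward predictions over the rounds in which it played the action recommended by $\theta$, dividing each error by the probability of that action. For each fixed $\theta$, this sum has mean zero. At $\theta=\Theta$, its mean is exactly the regret. The regret is therefore the bias created by evaluating a centered process at an index that depends on the data, and one change of measure bounds such a bias.

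More precisely, the paper contains:
\begin{itemize}
\item A self-contained proof of~\eqref{eq:main} from two moment identities and one application of Jensen's inequality (Theorem~\ref{th:main}). Table~\ref{tab} compares it with the earlier proofs.
\item The bounds on the lifted information ratio in~\cite[Lemmata 1 and 2]{gros}, as the one-round case (Corollary~\ref{cor:ratio}).
\item For completeness, the two general estimates~\cite[Theorems 1 and 2]{gros}, which take a bound on the ratio as a hypothesis (Propositions~\ref{prop:net} and~\ref{prop:ratio}). Their short proofs follow known arguments and are not used for~\eqref{eq:main}.
\end{itemize}

The tools come from earlier work. Bounding a selection bias by a mutual information is due to Russo and Zou~\cite{rz}. Our weights and their second moment are familiar from adversarial bandits~\cite{auer,dani}, and the exponential supermartingale is the usual one of self-normalized bounds~\cite{aps}. Seldin et al.~\cite{seldin} applied a change of measure to importance-weighted martingales to study exponential weights with forced exploration; see also~\cite{ff}. The closest analyses of TS are those of Zimmert and Lattimore~\cite{zl} and of~\cite[Lemma 1]{neu}, which use importance weights within each round and then sum the information gains. What we add is the observation that weighting the \emph{posterior prediction errors} lets a single change of measure handle the whole horizon, with no loss in the constant.

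\section{Preliminaries}

\subsection{General Notation}

All spaces are standard Borel, all maps are measurable, and logarithms are natural. The law of $U$ is $\bP_U$. The mutual information is $\mi(U;V)=\bE[\log\ell(U,V)]$, where $\ell$ is the density of $\bP_{U,V}$ with respect to $\bP_U\otimes\bP_V$, and it is infinite if there is no such density. For $\sigma>0$, a random variable $U$ is \emph{$\sigma^2$-sub-Gaussian} if $\bE[e^{s(U-\bE U)}]\le e^{s^2\sigma^2/2}$ for all $s\in\bR$.

\subsection{Problem Setting: Contextual Bandits}

We use the model of~\cite{gros}. A parameter $\Theta\in\cO$ is drawn from a known prior. In round $t=1,\dots,T$, the agent sees a context $X_t$, independent of $\Theta$ and of the past, and picks an action $A_t\in\cA$. It receives a reward $R_t$ drawn from a fixed kernel at $(X_t,A_t,\Theta)$, with mean $\mu(X_t,A_t,\Theta)$. The history before round $t$ is $H^t=(X_s,A_s,R_s)_{s<t}$, and $H=H^{T+1}$ is the full history. We write $\bE_t[\cdot]=\bE[\,\cdot\mid H^t,X_t]$.

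\subsubsection{The Bayesian expected regret}

Let $\psi^\star(x,\theta)$ maximize $\mu(x,\cdot,\theta)$, and let $A_t^\star=\psi^\star(X_t,\Theta)$. The collected and optimal rewards are taken to be integrable. The regret of round $t$ and the cumulative regret are
\begin{equation*}
 \Delta_t=\bE_t[\mu(X_t,A_t^\star,\Theta)-R_t],\qquad
 \REG=\sum_{t=1}^T\bE[\Delta_t].
\end{equation*}

\subsubsection{The Thompson sampling algorithm}

TS draws $\hat\Theta_t\sim\bP_{\Theta|H^t}$ with fresh randomness and plays $A_t=\psi^\star(X_t,\hat\Theta_t)$. Thus, given $(H^t,X_t)$,
\begin{equation}\label{eq:ts}
 A_t\text{ is independent of }\Theta\text{ and has the law of }A_t^\star.
\end{equation}
We call this common conditional law $p_t$.

\subsubsection{Prediction errors}

The agent's prediction for action $a$, and its error in round $t$, are
\begin{equation*}
 \bar\mu_t(a)=\bE_t[\mu(X_t,a,\Theta)],\qquad \xi_t=R_t-\bar\mu_t(A_t).
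\end{equation*}
By~\eqref{eq:ts}, $\bE_t[\xi_t\mid A_t]=0$. Note that $\xi_t$ is a function of the history alone.

\begin{assumption}[Sub-Gaussian rewards]\label{ass:sg}
For every $t$, the law of $R_t$ given $(H^t,X_t,A_t)$ is a.s.\ $\sigma^2$-sub-Gaussian.
\end{assumption}

This is the hypothesis used in~\cite{gros}. The statements there display only the conditioning on the history and the context, but the proofs apply the hypothesis to the reward of each fixed action. The Appendix shows that it has to be read in this way: the bounds are false if it is imposed only after averaging over $A_t$.

\section{Main results}

In Section~\ref{sec:regret}, we prove~\eqref{eq:main} and then bound the mutual information by a covering number. In Section~\ref{sec:ratio}, we deduce the statements about the lifted information ratio.

\subsection{Bounding the TS cumulative regret}\label{sec:regret}

\begin{theorem}\label{th:main}
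Let $\cA$ be finite and let Assumption~\ref{ass:sg} hold. Suppose that $\mu(x,a,\theta)=\langle w(x,\theta),m(x,a)\rangle$ for some maps $w$ and $m$ with values in $\bR^d$. Then
\begin{equation*}
 \REG\le\sqrt{2\sigma^2 d\,T\,\mi(\Theta;H)}.
\end{equation*}
\end{theorem}

Linear bandits correspond to $w(x,\theta)=\theta$. Moreover, \emph{every} problem has this form with $d=|\cA|$: let $w(x,\theta)$ list the expected rewards and let $m(x,a)$ be the $a$-th standard basis vector. So the theorem contains both cases of~\eqref{eq:main}.

The only property of mutual information that we need is the easy half of the Donsker--Varadhan formula~\cite{gray}.

\begin{lemma}\label{lem:dv}
Let $M(\theta)$ be a positive function of $(\theta,H)$ with $\bE[M(\theta)]\le1$ for every fixed $\theta$. If $\log M(\Theta)$ is integrable, then $\bE[\log M(\Theta)]\le\mi(\Theta;H)$.
\end{lemma}

\begin{IEEEproof}
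We may assume that $\mi(\Theta;H)=\bE[\log\ell(\Theta,H)]$ is finite. Since $\ell$ is the density of the joint law,
\begin{equation*}
 \bE\bigg[\frac{M(\Theta)}{\ell(\Theta,H)}\bigg]\le\int\bE[M(\theta)]\,\bP_\Theta(\mathrm d\theta)\le1 .
\end{equation*}
By Jensen's inequality, $\bE[\log(M(\Theta)/\ell(\Theta,H))]\le0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
\emph{The weights.} Given $(H^t,X_t)$, apply the Gram--Schmidt procedure in $L^2(p_t)$ to the $d$ coordinates of $m(X_t,\cdot)$, discarding null vectors. This gives orthonormal functions $e_1,\dots,e_r$ on $\cA$, with $r\le d$, that depend measurably on $(H^t,X_t)$. Set
\begin{equation*}
 W_t(\theta)=\sum_{i=1}^r e_i\big(\psi^\star(X_t,\theta)\big)\,e_i(A_t).
\end{equation*}
By~\eqref{eq:ts}, $A_t^\star$ and $A_t$ are conditionally independent with law $p_t$. Hence
\begin{equation}\label{eq:second}
 \bE_t[W_t(\Theta)^2]=\sum_{i,j}\langle e_i,e_j\rangle_{p_t}^2=r\le d .
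\end{equation}
In $L^2(p_t)$, each $\mu(X_t,\cdot,\theta)$ lies in the span of the $e_i$, and so does $g=\mu(X_t,\cdot,\Theta)-\bar\mu_t$. As $\bE_t[\xi_t\mid\Theta,A_t]=g(A_t)$, averaging over $A_t$ gives
\begin{equation*}
 \bE_t[W_t(\Theta)\xi_t\mid\Theta]=\sum_i e_i(A_t^\star)\langle e_i,g\rangle_{p_t}=g(A_t^\star).
\end{equation*}
Since $\bE_t[\bar\mu_t(A_t^\star)]=\bE_t[\bar\mu_t(A_t)]=\bE_t[R_t]$, it follows that
\begin{equation}\label{eq:first}
 \bE_t[W_t(\Theta)\xi_t]=\Delta_t .
\end{equation}

\emph{The change of measure.} For $\lambda\in\bR$, let
\begin{equation*}
 M(\theta)=\prod_{t=1}^T\exp\Big(\lambda W_t(\theta)\xi_t-\tfrac12\lambda^2\sigma^2W_t(\theta)^2\Big).
\end{equation*}
For fixed $\theta$, the weight $W_t(\theta)$ and the first $t-1$ factors are functions of $(H^t,X_t,A_t)$. Given these variables, the $t$-th factor has mean at most one, by Assumption~\ref{ass:sg} with $s=\lambda W_t(\theta)$. Hence $\bE[M(\theta)]\le1$. Also, $\log M(\Theta)$ is integrable, because $\bE[W_t(\Theta)^2]\le d$ and $\bE[\xi_t^2]\le\sigma^2$. Now \eqref{eq:second}, \eqref{eq:first}, and Lemma~\ref{lem:dv} give
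\begin{equation}\label{eq:last}
 \lambda\,\REG-\tfrac12\lambda^2\sigma^2dT\le\bE[\log M(\Theta)]\le\mi(\Theta;H).
\end{equation}
Take $\lambda=\REG/(\sigma^2dT)$.
\end{IEEEproof}

In the unstructured case, the orthonormal functions are the indicators $\mathbf 1_{\{a\}}/\sqrt{p_t(a)}$ with $p_t(a)>0$. Then
\begin{equation*}
 W_t(\theta)=\frac{\mathbf 1\{A_t=\psi^\star(X_t,\theta)\}}{p_t(A_t)}
\end{equation*}
is the importance weight described in the Introduction. For a fixed $\theta$, its variance can be arbitrarily large. This does no harm, because the quadratic term stays inside the exponent and is averaged only at $\theta=\Theta$, where~\eqref{eq:second} applies.

\begin{table}[t]
\caption{Ingredients of three proofs of \eqref{eq:main}}\label{tab}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}lccc@{}}
\toprule
 & \cite{gros} & Decoupling & Here\\
\midrule
Separate proofs for the two cases & yes & no & no\\
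Data processing & yes & no & no\\
Cauchy--Schwarz within a round & yes & yes & no\\
Cauchy--Schwarz across rounds & yes & yes & no\\
Conditional information, chain rule & yes & yes & no\\
Orthonormal basis or singular values & yes & yes & yes\\
Donsker--Varadhan & each round & each round & once\\
Tower rule for a product & no & no & yes\\
\bottomrule
\end{tabular}
\end{table}

For uncountable parameter spaces, \cite{neu,gros} use a regularity condition on the likelihood. Let $\rho$ be a metric on $\cO$, and let $N(\varepsilon)$ be the least size of a set $\cN\subseteq\cO$ such that every parameter is within distance $\varepsilon$ of a point of $\cN$.

\begin{assumption}[Lipschitz log-likelihood]\label{ass:lip}
The reward kernel has densities $f(\cdot\mid x,a,\theta)$ with respect to a fixed measure. For every $t$, the map $\theta\mapsto\log f(R_t\mid X_t,A_t,\theta)$ is a.s.\ Lipschitz with a constant $C_t=C(R_t,X_t,A_t)>0$. We write $c=\frac1T\sum_t\bE[C_t]$.
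\end{assumption}

The next estimate is a form of the Bayesian telescoping argument of~\cite{neu}. It needs neither Assumption~\ref{ass:sg} nor a finite action set.

\begin{proposition}\label{prop:net}
Under Assumption~\ref{ass:lip}, for every $\varepsilon>0$,
\begin{equation*}
 \mi(\Theta;H)\le\varepsilon cT+\log N(\varepsilon).
\end{equation*}
\end{proposition}

\begin{IEEEproof}
We may assume that the right-hand side is finite. Let $\bar f_t$ be the density of $R_t$ given $(H^t,X_t,A_t)$, and set
\begin{equation*}
 \Lambda(\theta)=\prod_{t=1}^T\frac{f(R_t\mid X_t,A_t,\theta)}{\bar f_t(R_t)} .
\end{equation*}
For fixed $\theta$, each factor has conditional mean at most one, so $\bE[\Lambda(\theta)]\le1$. By Bayes' rule, $\Lambda$ is the density of $\bP_{\Theta|H}$ with respect to $\bP_\Theta$, so $\mi(\Theta;H)=\bE[\log\Lambda(\Theta)]$. Take $\cN$ as above, of size $N(\varepsilon)$. Comparing $\Theta$ with a nearest point of $\cN$ gives
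\begin{equation*}
 \log\Lambda(\Theta)\le\varepsilon\sum_{t=1}^TC_t+\log\sum_{\theta\in\cN}\Lambda(\theta).
\end{equation*}
Take expectations and apply Jensen's inequality to the last term.
\end{IEEEproof}

\subsection{Bounding the lifted information ratio}\label{sec:ratio}

Let $G_t$ be the mutual information between $\Theta$ and $R_t$ given $A_t$, computed under the conditional law given $(H^t,X_t)$. The lifted information ratio of~\cite{neu} is $\Gamma_t=\Delta_t^2/G_t$, with $0/0=0$. The two lemmata on which~\cite{gros} rests now follow from the regret bound.

\begin{corollary}\label{cor:ratio}
Let $\cA$ be finite and let Assumption~\ref{ass:sg} hold. Then $\Gamma_t\le2\sigma^2|\cA|$ a.s. If $\mu(x,a,\theta)=\langle\theta,m(x,a)\rangle$ with $\cO\subseteq\bR^d$, then also $\Gamma_t\le2\sigma^2d$ a.s.
\end{corollary}

\begin{IEEEproof}
Given $(H^t,X_t)$, round $t$ is a run of TS with horizon one, prior $\bP_{\Theta|H^t}$, and a constant context. Its regret is $\Delta_t\ge0$. Since $A_t$ is independent of $\Theta$ in this run, the mutual information between $\Theta$ and $(A_t,R_t)$ is $G_t$. Apply Theorem~\ref{th:main} with $T=1$.
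\end{IEEEproof}

When a bound on the ratio is known by other means, the following statement applies to any action set. It consists of~\cite[Theorems 1 and 2]{gros}. Its first part is proved by the one-line argument of~\cite{rvr,neu,gros}, which we do not claim to simplify.

\begin{proposition}\label{prop:ratio}
Suppose that $\frac1T\sum_t\bE[\Gamma_t]\le\Gamma$ for some $\Gamma>0$. Then $\REG\le\sqrt{\Gamma T\,\mi(\Theta;H)}$. Under Assumption~\ref{ass:lip}, also
\begin{equation*}
 \REG\le\sqrt{\Gamma T\inf_{\varepsilon>0}\{\varepsilon cT+\log N(\varepsilon)\}} .
\end{equation*}
\end{proposition}

\begin{IEEEproof}
The chain rule gives $\sum_t\bE[G_t]\le\mi(\Theta;H)$, which we may assume to be finite. By the Cauchy--Schwarz inequality,
\begin{equation*}
 \REG=\bE\sum_t\sqrt{\Gamma_tG_t}\le\sqrt{\Gamma T\,\mi(\Theta;H)} .
\end{equation*}
The second part follows from Proposition~\ref{prop:net}.
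\end{IEEEproof}

\section{Applications}

In this section, $\cA$ is finite and the rewards lie in $[0,L]$. By Hoeffding's lemma~\cite{hoeffding}, every law on $[0,L]$ is $L^2/4$-sub-Gaussian, so Assumption~\ref{ass:sg} holds with $\sigma^2=L^2/4$.

\subsection{Unstructured and linear bounded contextual bandits}

For countable $\cO$, the mutual information is at most the entropy $\ent(\Theta)$. Theorem~\ref{th:main} then yields~\cite[Corollaries 1 and 3]{gros}.

\begin{corollary}
Let $\cO$ be countable, and let $d$ be $|\cA|$ or the dimension of a linear model for the expected rewards. Then
\begin{equation*}
 \REG\le\sqrt{\tfrac12L^2d\,T\,\ent(\Theta)}\le\sqrt{\tfrac12L^2d\,T\log|\cO|}.
\end{equation*}
\end{corollary}

The bound with $\log|\cO|$ can be proved without mentioning information at all. In~\eqref{eq:last}, replace Lemma~\ref{lem:dv} with
\begin{equation*}
 \bE[\log M(\Theta)]\le\log\sum_{\theta\in\cO}\bE[M(\theta)]\le\log|\cO|.
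\end{equation*}

\subsection{Structured bounded contextual bandits}

A subset of $\bR^k$ with Euclidean diameter at most $S$ has $N(\varepsilon)\le(1+2S/\varepsilon)^k$. Indeed, the balls of radius $\varepsilon/2$ around a maximal $\varepsilon$-separated subset are disjoint and fit in a ball of radius $S+\varepsilon/2$. Theorem~\ref{th:main} and Proposition~\ref{prop:net}, with $\varepsilon=k/(cT)$, give the following.

\begin{corollary}
Let $\cO\subset\bR^k$ have diameter at most $S$, and let Assumption~\ref{ass:lip} hold for the Euclidean metric with $c<\infty$. Then
\begin{equation*}
 \REG\le\sqrt{\frac{L^2|\cA|Tk}{2}\bigg(1+\log\Big(1+\frac{2ScT}{k}\Big)\bigg)} .
\end{equation*}
\end{corollary}

When $ScT\ge k$, the logarithm is at most $\log(3ScT/k)$. This is the form used in~\cite{gros} for Laplace and Bernoulli likelihoods.

\section{Conclusion}

The regret of TS is the mean of a weighted sum of its own prediction errors, evaluated at the true parameter, and the weights there have second moment at most $d$. These two facts and one change of measure prove the sub-Gaussian regret bounds of~\cite{gros}, for unstructured and linear problems, with the original constants. The bounds on the lifted information ratio are the one-round case of the same statement.

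\appendices
\section{Conditioning on the action in Assumption~\ref{ass:sg}}

We show that Theorem~\ref{th:main} and Corollary~\ref{cor:ratio} fail if $R_t$ is assumed to be $\sigma^2$-sub-Gaussian only given $(H^t,X_t)$.

Take $T=1$, a single context, $\cA=\cO=\{0,1\}$, and $\bP[\Theta=1]=q$. Action $0$ always pays $1/2$. Action $1$ pays $1$ if $\Theta=1$ and a uniform random sign if $\Theta=0$. The optimal action is $\Theta$ and the other action loses $1/2$ in expectation, so $\REG=q(1-q)$.

Only action $1$ is informative, and it is played with probability $q$. The information in its reward is at most the average relative entropy of the reward law from the uniform law on $\{-1,1\}$, which is $q\log2$. Hence
\begin{equation*}
 \mi(\Theta;H)=G_1\le q^2\log2,\qquad \Gamma_1\ge\frac{(1-q)^2}{\log2}.
\end{equation*}

On the other hand, $Y=R_1-\bE[R_1]$ satisfies $|Y|\le2$ and $\bE[Y^2]\le\bE[(R_1-\frac12)^2]\le3q$. Using $e^u\le1+u+\frac12u^2e^{|u|}$, we get
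\begin{equation*}
 \log\bE[e^{sY}]\le\min\big\{2|s|,\ \tfrac32qs^2e^{2|s|}\big\}.
\end{equation*}
Fix $\sigma=1/4$ and choose $q>0$ with $3qe^{8/\sigma^2}\le\sigma^2$. The first entry of the minimum is at most $s^2\sigma^2/2$ when $|s|\ge4/\sigma^2$, and the second is at most $s^2\sigma^2/2$ otherwise. Thus $R_1$ is $\sigma^2$-sub-Gaussian, and yet $\Gamma_1>1>2\sigma^2|\cA|$.

\end{document}
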